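# Cross-Modal Interactions Identify Latent Disease States from One Cohort under Log-Free Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal clinical models are asked for evidence about a disease state that no record contains. A recent guarantee identifies such evidence once latent Gaussian coordinates are supplied. We identify the state from the raw modalities of one unlabeled cohort. The modalities are invertible views of arbitrarily overlapping sets of latent factors. Each state's log-density is an unknown fusion head applied to unknown measurable encoders. A head may be any finite circuit of semialgebraic operations and exponentials, including products, tanh, normalization and softmax attention, but it may not take logarithms. Suppose that no log-likelihood ratio between two states equals a sum of single-modality terms on a set of positive measure. We prove that every such model of the same observed law has at least as many states, and that one with equally many has the same posterior up to pointwise relabeling. Neither hypothesis can be dropped, and no conditional independence, anchor or genericity is assumed. For smooth models with analytic interactions, the relabeling is one global permutation. In that setting conditional disease evidence is also identified, provided cohorts share acquisition and selection factorizes over modalities. Further results treat Gaussian states with a common covariance under a coupling condition, and approximate fits with fixed continuous heads and moment-bounded encoders.

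## 1 Introduction

A multimodal record describes one patient through several instruments, such as a scan, a laboratory panel and a cognitive test. The condition that these instruments probe is absent from the record. A model that reports a posterior over disease states has therefore chosen one way of writing the observed distribution as a mixture. Its output has a definite meaning only if other equally well-fitting models would make the same choice.

Zhu et al. [1] study this problem when enrollment differs between cohorts. In common Gaussian coordinates, they identify a selection statistic and the disease evidence that remains after conditioning on it. They leave open how to obtain these coordinates from raw modalities. With learned coordinates, their state estimates remain below chance under reversed enrollment. They also point out a basic obstruction: any density can be divided among states by arbitrary gating functions.

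The classical way around this obstruction requires three views that are independent given the state [3, 4]. Clinical modalities violate this assumption when they share physiology, and measuring a common factor can make them overlap exactly. We therefore ask: *Can the dependence between modalities itself identify the state, when both the encoders and their fusion are unknown?*

We show that it can. Suppose that memory performance tracks hippocampal volume differently in disease and in normal aging. The log-likelihood ratio of the two states then contains a term that no sum of an imaging score and a cognitive score reproduces. We prove that a competing model cannot remove or redistribute such a term, whatever its encoders, as long as its fusion heads take no logarithm. The restriction is necessary, since one softplus unit can merge two states.

The proof evaluates the model on a grid of artificial patients, formed by recombining $N$ values of each of $n$ factors that no modality sees together. The grid has $N^n$ points, but the encoders produce only $O(N^{n-1})$ numbers on it. Two different mixture decompositions would impose an equation between exponentials at every point. A proved form of Schanuel's inequality shows that so few numbers cannot satisfy so many equations, except through additive relations between the exponents.

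In summary, (i) we identify the posterior of nowhere-additively related states from one cohort under log-free fusion, with global labels for smooth models with analytic interactions (Sections 4.1 and 4.2). (ii) Under explicit interaction or coupling conditions and shared acquisition, we remove the common-coordinate assumption from the evidence theorem of [1] (Sections 4.3 and 4.4). (iii) For fixed continuous heads, we prove stability uniformly over moment-bounded encoders (Section 5). All results concern population laws.

## 2 Related work

### 2.1 Latent classes under cohort shift

The information lattice, the selection statistic and conditional disease evidence come from [1]. So does the observation that interactions can carry evidence that every single modality misses. We use those interactions to identify the state.

Roberts et al. [5] identify classes from label shift, assuming anchor regions and at least as many domains as classes. Maity et al. [6] allow class-specific exponential tilts, with a labeled source and anchors. Kanamori et al. [7] combine several mixtures with marginal independence within components. Our identification of states uses no variation between cohorts.

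### 2.2 Identifiable mixtures and multimodal representations

Distinct Gaussian densities are linearly independent [2], and Gaussian mixtures remain identifiable under suitable piecewise-affine decoders [8]. Hall and Zhou [3] and Allman et al. [4] treat nonparametric components under conditional independence. Sahani [9] allows unknown recognition maps for three or more conditionally independent observations. Dependence within a class has been modeled through specified copulas on scalar measurements [10, 11], and through a shared interaction matrix on observed coordinates [12].

Other work identifies continuous representations, using bilinear conditional energies [13], nonlinear canonical correlation analysis [14], or partially shared views [15, 16]. To our knowledge, no published result identifies latent states when the encoders and nonlinear fusion heads are both unknown and the views overlap arbitrarily.

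### 2.3 Interactions and exponential equations

Comparison with additive models is an established test for cross-modal interaction [17], and mixed derivatives of a log-density are a classical measure of dependence [18]. Our key proposition is an analogue of Borel's theorem on vanishing sums of exponentials [19], for functions with no regularity. It rests on Ax's theorem [20], in the numerical form proved by Kirby [21]. We also borrow the repeated Cauchy–Schwarz argument for cylinder intersections [22] and the language of exchangeable arrays [23].

## 3 Problem formulation

**Data-generating model.** Let $S\in[K]$ be the state, and let $Z=(Z_1,\dots,Z_d)$ be latent factors with values in arbitrary measurable spaces. Modality $m\in[M]$ records $X_m=g_m(Z_{A_m})$, where $g_m$ is an unknown measurable injection with measurable inverse. The sets $A_m$ cover $[d]$ and may overlap in any way. Private noise counts as a factor seen by one modality. Densities are taken with respect to a product probability measure $\lambda$.

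A set $I\subseteq[d]$ is *split* if it lies in no $A_m$. A function is *additive* if it has the form $\sum_m f_m(z_{A_m})$. It is *nowhere additive* if it agrees with no additive function on any set of positive measure.

**Fusion models.** A function $h:\mathbb R^D\to\mathbb R$ is *log-free* if $h(u)=y_L$ for a finite recursion

$$y_l=\tau_l\big(u,e^{y_1},\dots,e^{y_{l-1}}\big),\qquad l=1,\dots,L,\tag{1}$$

in which each $\tau_l$ is semialgebraic. This permits arithmetic, roots, maxima, ReLU, sigmoid, tanh, SiLU, softmax and layer normalization, at any depth. A *fusion model* gives $(S,Z)$ the density $e^{H_s(z)}$, where

$$H_s(z)=h_s\big(\varphi_1(z_{A_1}),\dots,\varphi_M(z_{A_M})\big).\tag{2}$$

The heads $h_s$ are log-free, and the encoders $\varphi_m$ are arbitrary measurable maps into Euclidean spaces. Encoders may use logarithms, and they absorb the maps $g_m$. The posterior is $q_s=e^{H_s}/\sum_r e^{H_r}$. The states are *separated* if $H_s-H_r$ is nowhere additive whenever $s\ne r$.

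A model is *smooth* if $Z\in\mathbb R^d$, $\lambda$ is standard Gaussian, each $g_m$ is a diffeomorphism onto the observation manifold of modality $m$, and each $H_s$ is $C^\infty$. The *interaction* of $H_s$ is then

$$\mathcal DH_s=(\partial_IH_s)_{I\text{ split}},\qquad \partial_I=\prod_{i\in I}\frac{\partial}{\partial z_i}.$$

It vanishes exactly when $H_s$ is additive. If the interactions are real-analytic, separation just means that they are pairwise distinct (Lemma 1). Lemma 3 shows that the class of smooth fusion models does not depend on the choice of latent coordinates.

**How cohorts differ.** When we compare cohorts $e$, we assume that they share the maps $g_m$ and that selection factorizes over modalities:

$$H_{es}(z)=H_s(z)+\sum_m\alpha_{esm}(z_{A_m}).\tag{3}$$

The functions $\alpha_{esm}$ are unknown and may depend on the state. Equation (3) contains the model of [1], in which Gaussian states have cohort-specific weights and means and shared covariances $\Sigma_s$.

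**Problem.** We observe only the law of $X$. A *competitor* is any fusion model $(H'_t)_{t\in[K']}$ with that law, using its own encoders, heads and number of states. We compare posteriors through

$$\operatorname{err}(q,q')=\min_{\sigma:[K']\to[K]}\ \sum_s\Big|q_s-\sum_{\sigma(t)=s}q'_t\Big|.$$

### 3.1 Exact examples of separation and its failure

**Two views.** Let two standard Gaussian views have correlation $\rho\neq0$ in one state and $-\rho$ in the other, as in [1]. Their log-likelihood ratio is $2\rho z_1z_2/(1-\rho^2)$, so the states are separated.

**Three overlapping views.** Let each modality see two of three factors, and let $H_\pm=\pm\tanh z_1\tanh z_2\tanh z_3+c$. Each modality has the same law in both states, and there is no private factor. The states are nevertheless separated, because the set $\{1,2,3\}$ is split.

**Logarithms defeat identification.** We have $e^{H_1}+e^{H_2}=\exp\{H_1+\operatorname{softplus}(H_2-H_1)\}$. If heads could contain a softplus unit, any two states could be merged.

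**Additive evidence can defeat identification.** Suppose $e^{H_2-H_1}=a(z_{A_1})\,b(z_{A_2})$ with $\inf a>\epsilon>0$. The identity $1+ab=(1+\epsilon b)+(a-\epsilon)b$ gives a continuum of two-state competitors with different posteriors. This is the two-view ambiguity studied in [3].

**Rough encoders can exchange labels.** Exchanging $H_1$ and $H_2$ on a set determined by one modality gives another fusion model. Without regularity, labels can be identified only pointwise.

## 4 Identifying disease states from their interactions

We first allow arbitrary encoders and then use smoothness to fix the labels. We next treat Gaussian states whose interactions may coincide, and finally return to conditional evidence. Proofs are in Appendix A.

### 4.1 Arbitrary encoders

**Theorem 1 (Identification from one cohort).** *Let a fusion model have separated states. Every competitor satisfies $\operatorname{err}(q(z),q'(z))=0$ for almost every $z$. In particular $K'\ge K$, and if $K'=K$, then $q'(z)$ is a permutation of $q(z)$ almost everywhere.*

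The competitor need not be separated, and its feature dimension and depth are unrestricted. The theorem therefore identifies $K$ as the smallest number of states that fits. A fit with too many states can only subdivide the true ones.

Separation is a local requirement. A head that is piecewise linear in its features is locally additive, so purely piecewise-linear true heads do not satisfy it. Such heads are allowed in competitors.

### 4.2 Consistent labels and a canonical decomposition

**Theorem 2 (Canonical decomposition).** *Let the true model and a competitor be smooth, and let every $\mathcal DH_s$ be real-analytic. Then each $\mathcal DH'_t$ equals some $\mathcal DH_s$, and for every $s$,*

$$\sum_{r:\ \mathcal DH_r=\mathcal DH_s}q_r=\sum_{t:\ \mathcal DH'_t=\mathcal DH_s}q'_t\quad\text{everywhere}.\tag{4}$$

*If the states are separated, one surjection $\sigma:[K']\to[K]$ gives $q_s=\sum_{\sigma(t)=s}q'_t$ everywhere. For $K'=K$ it is a permutation.*

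Equation (4) needs no separation assumption. After merging states whose log-likelihood ratio is additive, the decomposition is unique. Analyticity is required only in the true latent coordinates, so the measurement maps can be arbitrary diffeomorphisms.

### 4.3 Gaussian states with equal interactions

For Gaussian states, $\mathcal DH_s$ lists, up to sign, the entries of $\Sigma_s^{-1}$ at pairs of factors that no modality sees together. Theorem 2 identifies the states when these lists are pairwise distinct. With a common covariance the lists coincide. Their common value can still identify part of the coordinate system.

A *Gaussian representation* is a smooth model whose latent vector is a nondegenerate Gaussian mixture. A second Gaussian representation may use its own latent vector $Z'$ and measurement maps. Fix one modality and write $Z=(V,W,O)$, where:

- $V$ contains the factors that only this modality sees;
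- $W$ contains the factors that it shares with others;
- $O$ contains the factors that it does not see.

Let $C_s$ be the $(V,O)$ block of $\Sigma_s^{-1}$. Let $\Theta$ be an orthonormal basis of $\sum_s\operatorname{col}(C_s)$, and call $R=\Theta^\top V$ the *coupled coordinates*.

**Theorem 3 (Gaussian states from raw modalities).** *Consider two Gaussian representations of the same observed law.*

*(i) Their coupled coordinates satisfy $R'=L(W)R+b(W)$, with $L(W)$ invertible.*

*(ii) Suppose that, for all $s\ne r$, the true log-likelihood ratio of $(W,R,O)$ between states $s$ and $r$ depends on both $R$ and $O$. If $K'\le K$, then $K'=K$ and the posteriors agree up to one permutation.*

A single coupled direction can suffice. With a common covariance and $C_s\ne0$, the condition in (ii) holds for almost all choices of means.

### 4.4 From states to conditional evidence

Write $P_{es}$ for the law of $X$ in cohort $e$ and state $s$, and take cohort 1 and state 1 as baselines. Following [1], define

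$$U=\Big(\frac{dP_{es}}{dP_{1s}}(X)\Big)_{e,s},\qquad T_s=\log\frac{dP_{es}}{dP_{e1}}(X)-\log\frac{d(U_\#P_{es})}{d(U_\#P_{e1})}(U).\tag{5}$$

Here $e$ ranges over source cohorts. In the Gaussian model, $U$ generates the same σ-field as the linear selection statistic of [1], so $T$ is their conditional evidence.

**Corollary 1 (Evidence without Gaussian coordinates).** *Let the cohorts be smooth fusion models satisfying (3), with distinct analytic interactions $\mathcal DH_s$. Any smooth family of the form (3) that has at most $K$ states and the same cohort laws has the same joint law of $(S,X)$ in every cohort, up to one common permutation. Hence $U$ and $T$ are identified with the corresponding baseline, and $T$ does not depend on $e$.*

Selection leaves interactions unchanged, so the interactions align the states. An unlabeled target satisfying (3) is one more cohort. Its own Bayes posterior is identified with matching labels, even if its selection differs from every source pattern.

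The alignment proposition of [1] assumes one of two conditions. The first is that the $\Sigma_s$ are distinct. The second is that three states share a covariance and have means $-\kappa_e\nu$, $a$ and $2a+\kappa_e\nu$, with $a,\nu$ linearly independent and at least three distinct values of $\kappa_e$.

**Corollary 2 (End-to-end Gaussian evidence).** *In the Gaussian model of [1] with shared smooth acquisition, suppose that an alignment condition holds and that each source cohort satisfies the condition of Theorem 3(ii). Any such Gaussian model with at most $K$ states, the same alignment condition and the same observed source laws has the same evidence, up to one permutation and the choice of baseline.*

Theorems 1–3 concern one cohort at a time and remain valid when acquisition differs between cohorts. Only the corollaries need shared acquisition.

## 5 Learning from approximate fits

A fitted model never reproduces the observed law exactly. For a fixed fusion architecture, a close fit is enough. Write $p=\sum_se^{H_s}$ and $p'=\sum_te^{H'_t}$.

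**Theorem 4 (Stability over all encoders).** *Let the true states be separated. Fix continuous log-free heads $h'_1,\dots,h'_{K'}$ and a bound $B$. For every $\epsilon>0$ there is $\delta>0$ such that all measurable encoders with $\int\|\varphi'\|\,d\lambda\le B$ satisfy*

$$\|p'-p\|_{L^1(\lambda)}\le\delta\quad\Longrightarrow\quad\mathbb E_p\operatorname{err}(q,q')\le\epsilon .$$

*Suppose also that the models are smooth, the $H_s$ are analytic, and $K'=K$. If the derivatives of $H'_t$ of each order $k\ge0$ are locally bounded uniformly over the fitted class, then $\delta$ can be chosen so that one permutation, independent of $z$, achieves the bound.*

Bounded trainable weights of a head can be treated as constant features. The first statement requires no continuity of the encoders. Within such a class, any density estimator that is consistent in total variation is also consistent for the posterior in the sense of $\operatorname{err}$. The modulus depends on the true model, the heads and the bounds, and we give no rate.

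## 6 Conclusion

Under log-free fusion, states whose evidence is nowhere additive are determined pointwise by the law of one cohort. With smoothness and analytic interactions, their labels are global, and the interactions align them across cohorts whose selection factorizes. Under these conditions, or the Gaussian coupling condition, conditional disease evidence is determined by the raw modalities.

We have not given an efficient algorithm or a sample complexity. Heads that use other special functions, such as the exact GELU, are outside the proof. Attaching a clinical meaning to an identified state still requires outside information.

## Appendix A. Full statements and proofs

### A.1 Contrasts and additivity

For $I\subseteq[d]$ define the contrast

$$\Delta_Ik(z,z^\circ)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,k(z_J,z^\circ_{J^c}).$$

It depends on $z$ only through $z_I$, and it vanishes if $k$ ignores some coordinate in $I$. Möbius inversion gives

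$$k(z)=\sum_{I\subseteq[d]}\Delta_Ik(z,z^\circ).\tag{6}$$

We also need a box inequality. Let $\mathcal N$ be infinite, and let $(A(\eta))_{\eta\in\mathcal N^d}$ be events whose joint law is invariant under permuting $\mathcal N$ in any one position. For distinct $a,b\in\mathcal N$,

$$\Pr\Big(\bigcap_{\eta\in\{a,b\}^d}A(\eta)\Big)\ge\Pr\big(A(a,\dots,a)\big)^{2^d}.\tag{7}$$

Indeed, an infinite exchangeable sequence of events satisfies $\mathbb E(n^{-1}\sum_{k\le n}1_{A_k})^2\ge\Pr(A_1)^2$. Letting $n\to\infty$ gives $\Pr(A_1\cap A_2)\ge\Pr(A_1)^2$. Applying this in each position in turn proves (7).

**Lemma 1.** *A measurable $k$ is nowhere additive if and only if, for $\lambda\otimes\lambda$-almost every $(z,z^\circ)$, some split $I$ has $\Delta_Ik(z,z^\circ)\ne0$. A smooth $k$ is additive if and only if $\mathcal Dk=0$. If $\mathcal Dk$ is analytic and nonzero, then $k$ is nowhere additive.*

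*Proof.* Suppose all split contrasts vanish with positive probability. By Fubini's theorem, for some $z^\circ$ they vanish on a set of $z$ of positive measure. On that set, (6) expresses $k$ as an additive function.

Conversely, suppose $k$ agrees with an additive function on a set $E$ of positive measure. By (7), with positive probability all $2^d$ recombinations of $z$ and $z^\circ$ lie in $E$. All split contrasts then vanish.

For smooth $k$, the contrast $\Delta_Ik$ is the iterated integral of $\partial_Ik$ from $z^\circ_I$ to $z_I$. Together with (6), this proves the second claim. If $\partial_Ik$ is analytic and nonzero, so is $\Delta_Ik$, which is then nonzero almost everywhere. ∎

### A.2 Exponential equations on a grid

We use the following published theorem, which is unconditional.

**Schanuel inequality over a countable field** ([21, Theorem 1.2], based on [20]). *Every countable subset of $\mathbb R$ lies in a countable subfield $C\subset\mathbb R$, closed under $\exp$, such that for all real $y_1,\dots,y_n$,*

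$$\operatorname{trdeg}_C\,C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ \ge\ \dim_{\mathbb Q}\big(C+\operatorname{span}_{\mathbb Q}(y_1,\dots,y_n)\big)/C.\tag{8}$$

The field $C$ is the exponential-algebraic closure of the given set. It is countable because its elements are coordinates of nonsingular, hence isolated, solutions of countably many systems of equations.

A *feature array* is a family of random vectors $\Phi^\omega=(\Phi^\omega_1,\dots,\Phi^\omega_M)\in\mathbb R^D$, indexed by $\omega\in\mathbb N^d$, with two properties:

- $\Phi_m^\omega$ depends on $\omega$ only through $\omega_{A_m}$.
- The law of the family is invariant under finite permutations of $\mathbb N$ in any one position.

Encoders generate such an array. Draw $z_{i,1},z_{i,2},\dots$ independently from the $i$th factor of $\lambda$, and evaluate the encoders at $z^\omega=(z_{i,\omega_i})_i$.

Write $h(\omega)$ for $h(\Phi^\omega)$, and let $\mathbf 1=(1,\dots,1)$. Contrasts of an array are taken over $\{1,2\}^d$ with base point $\mathbf 1$. A vanishing sum is *minimal* if no nonempty proper subsum vanishes.

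**Proposition 1 (Minimal exponential equations).** *Let $(h_j)_{j\in J}$ be finitely many log-free functions, and let $c_j=\pm1$. Let $E\subseteq\mathbb R^D$ be a Borel set on which $\sum_jc_je^{h_j}=0$ is a minimal vanishing sum. If a feature array has $\Pr(\Phi^{\mathbf 1}\in E)>0$, then with positive probability both of the following hold:*

- *$\Phi^\omega\in E$ for every $\omega\in\{1,2\}^d$;*
- *$\Delta_I(h_j-h_{j'})=0$ for all split $I$ and all $j,j'\in J$.*

*Proof.* Concatenate the recursions (1) into one list $y_1,\dots,y_L$ that includes every $h_j$. Choose $C$ as in (8), containing the coefficients of the polynomials that define the maps $\tau_l$.

For every real tuple $a$, the value $\tau_l(a)$ is algebraic over $C(a)$. To see this, describe the graph of $\tau_l$ by sign conditions on finitely many polynomials. One of them must vanish at $(a,\tau_l(a))$ without vanishing identically in the last variable. Otherwise the graph would contain a vertical interval. Hence each $y_l(\omega)$ is algebraic over $C(\Phi^\omega,e^{y_1(\omega)},\dots,e^{y_L(\omega)})$.

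*Step 1: a deterministic count.* Fix a split set $I$ with $|I|=n$, and fix a realization of the array. Enumerate the grid $[N]^I\times\{1\}^{I^c}$ as $\omega_1,\dots,\omega_G$, where $G=N^n$. Every modality misses a coordinate of $I$, so the features on this grid consist of at most $DN^{n-1}$ real numbers. Let $F$ be the field they generate over $C$. For $0\le k\le G$ put

$$\Lambda_k=C+\operatorname{span}_{\mathbb Q}\{y_l(\omega_i):l\le L,\ i\le k\},\qquad F_k=F(\exp\Lambda_k).$$

Thus $F_0=F$. Let $a_k=\dim_{\mathbb Q}\Lambda_k/\Lambda_{k-1}$ and $b_k=\operatorname{trdeg}(F_k/F_{k-1})$. The field $F_k$ is algebraic over the extension of $F_{k-1}$ by the exponentials of a basis of $\Lambda_k/\Lambda_{k-1}$. Therefore $b_k\le a_k$.

All $y_l(\omega_i)$ are algebraic over $F_G$, so (8) gives

$$\sum_ka_k\le\operatorname{trdeg}_CF_G\le DN^{n-1}+\sum_kb_k .$$

It follows that $a_k=b_k$ for all but at most $DN^{n-1}$ indices $k$.

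Take an index with $a_k=b_k$. Choose $v_1,\dots,v_{a_k}\in\Lambda_k$ representing a $\mathbb Z$-basis of the group generated by the $y_l(\omega_k)$ modulo $\Lambda_{k-1}$. Their exponentials are algebraically independent over $F_{k-1}$.

Each $e^{h_j(\omega_k)}$ is a nonzero element of $F_{k-1}$ times a Laurent monomial in these exponentials. Two monomials coincide exactly when the corresponding $h_j(\omega_k)$ are congruent modulo $\Lambda_{k-1}$. If $\sum_jc_je^{h_j(\omega_k)}=0$, the terms belonging to each monomial must therefore sum to zero. When $\Phi^{\omega_k}\in E$, minimality forces

$$h_j(\omega_k)-h_{j'}(\omega_k)\in\Lambda_{k-1}\quad\text{for all }j,j'.$$

*Step 2: an almost sure linear relation.* Let $\Omega_I=\mathbb N^I\times\{1\}^{I^c}$. Call $\omega\in\Omega_I$ *exceptional* if $\Phi^\omega\in E$ and, for some $j,j'$,

$$h_j(\omega)-h_{j'}(\omega)\notin C+\operatorname{span}_{\mathbb Q}\{y_l(\omega'):l\le L,\ \omega'\in\Omega_I\setminus\{\omega\}\}.$$

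This event is measurable because $C$ is countable. By exchangeability, its probability is the same for all $\omega\in\Omega_I$. Step 1 bounds that probability by $DN^{n-1}/N^n$ for every $N$, so it is zero.

Consequently, almost surely on $\{\Phi^{\mathbf 1}\in E\}$, every split $I$ and every pair $j,j'$ admit a finite relation

$$h_j(\mathbf 1)-h_{j'}(\mathbf 1)=c+\sum_\nu r_\nu\,y_{l_\nu}(\omega_\nu),\qquad c\in C,\quad r_\nu\in\mathbb Q,\quad \omega_\nu\in\Omega_I\setminus\{\mathbf 1\}.\tag{9}$$

There are only countably many possible systems of such relations. Hence there is one fixed system such that the event $A$, that this system holds and $\Phi^{\mathbf 1}\in E$, has positive probability.

*Step 3: cancellation.* Choose $N_0\ge2$ larger than every index in this system, and let $\mathcal N=\{1,N_0,N_0+1,\dots\}$. For $\eta\in\mathcal N^d$, obtain $A(\eta)$ from $A$ by replacing the index 1 in position $i$ by $\eta_i$, for each $i$. These events satisfy the hypothesis of (7). With positive probability, $A(\eta)$ therefore holds for all $\eta\in\{1,N_0\}^d$.

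On this event, take the alternating sum of (9) over the coordinates of $\eta$ in $I$, keeping the others equal to 1. Each $\omega_\nu$ has an index different from 1 in some position $i\in I$. Its term does not depend on $\eta_i$ and cancels. The constant cancels as well, so the contrast of $h_j-h_{j'}$ vanishes. Exchanging the indices $N_0$ and 2 completes the proof. ∎

### A.3 Proof of Theorem 1

**Theorem 1 (full statement for arrays).** *Let $h_s$, $s\in[K]$, and $h'_t$, $t\in[K']$, be log-free heads on a feature array. Suppose that for each $s\ne r$, almost surely some split contrast of $h_s-h_r$ is nonzero. If $\sum_se^{h_s}=\sum_te^{h'_t}$ almost surely at $\Phi^{\mathbf 1}$, then $\operatorname{err}(q,q')=0$ almost surely there.*

*Proof.* At each point where $\sum_se^{h_s}-\sum_te^{h'_t}=0$, partition the terms into minimal vanishing subsums. Exponentials are positive, so each subsum contains a true state and a competing state.

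Fix a set $J$ of terms containing two true states $s\ne r$. Let $E$ be the Borel set on which $J$ is a minimal vanishing subsum. If $E$ had positive probability, Proposition 1 would make all split contrasts of $h_s-h_r$ vanish with positive probability. This contradicts the hypothesis.

There are finitely many sets $J$. Almost surely, each subsum therefore contains exactly one true state. Assigning each competing state to that true state gives $e^{h_s}=\sum_{\sigma(t)=s}e^{h'_t}$. Dividing by the common total proves the claim. ∎

For Theorem 1 as stated in Section 4, use the array generated by the concatenated encoders of both models. Lemma 1 supplies the contrast hypothesis. Since every $q_s$ is positive, the map $\sigma$ is surjective.

### A.4 Proof of Theorem 2

**Lemma 2.** *Let $f_1,\dots,f_K$ be real-analytic maps on $\mathbb R^d$. If a smooth map $f$ satisfies $f(z)\in\{f_1(z),\dots,f_K(z)\}$ almost everywhere, then $f=f_s$ for some $s$.*

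*Proof.* Remove repetitions among the $f_s$. The finitely many closed sets $\{f=f_s\}$ cover $\mathbb R^d$, so their interiors have dense union. The closures $E_s$ of these interiors thus cover $\mathbb R^d$.

All derivatives of $f-f_s$ vanish on $E_s$. At a point of $E_s\cap E_r$, the maps $f_s$ and $f_r$ would have equal Taylor series, forcing $s=r$. The $E_s$ form a finite disjoint closed cover of a connected space, so only one is nonempty. ∎

*Proof of Theorem 2.* List the log-densities of both models as $H_j$, and fix a set $J$ of terms. We claim that, at almost every $z$ where $J$ is a minimal vanishing subsum, the values $\mathcal DH_j(z)$ agree for all $j\in J$.

Suppose not. Then there are $j,j'\in J$, a split $I$, and an open box on which $\partial_I(H_j-H_{j'})$ has no zero, such that $J$ is a minimal vanishing subsum on a positive-measure part of the box.

Append each coordinate $z_i$ to the features of a modality that sees it. Proposition 1 then yields $z,z^\circ$ in the box, differing in every coordinate, with $\Delta_I(H_j-H_{j'})(z,z^\circ)=0$. This contrast is the integral of a function of constant nonzero sign over a nondegenerate box, a contradiction.

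Every minimal subsum contains a true state. Hence $\mathcal DH'_t(z)\in\{\mathcal DH_s(z)\}_s$ almost everywhere, and Lemma 2 gives $\mathcal DH'_t=\mathcal DH_s$ for some $s$.

Distinct analytic maps differ almost everywhere. At almost every point, each minimal subsum thus involves states with one common interaction. Adding these subsums gives (4) almost everywhere, and continuity gives it everywhere. For separated states, define $\sigma(t)$ by $\mathcal DH'_t=\mathcal DH_{\sigma(t)}$. ∎

### A.5 Changes of coordinates and proof of Theorem 3

For nonempty $a\subseteq[M]$, *block $a$* consists of the coordinates seen by exactly the modalities in $a$. The triangular ambiguity below is the one noted in [1]. We need its Jacobian.

**Lemma 3.** *Suppose that $X_m=g_m(Z_{A_m})$ and $X_m=g'_m(Z'_{A'_m})$ are smooth representations of the same law, with positive latent densities. Then $Z'=\psi(Z)$ for a diffeomorphism $\psi$. Block $a$ of $Z'$ depends only on the blocks $b\supseteq a$ of $Z$, and the same holds for $\psi^{-1}$. Moreover, $\log|\det J_\psi|$ is additive.*

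*Proof.* The map $z\mapsto(g_m(z_{A_m}))_m$ is a closed embedding into the product of the observation manifolds. Its image is the support of the observed law. The second representation has the same image, which defines $\psi$.

A coordinate of $Z'$ seen by modality $m$ is a function of $Z_{A_m}$. A coordinate seen by all $m\in a$ therefore depends only on the coordinates in $\bigcap_{m\in a}A_m$. The same argument applies to $\psi^{-1}$.

These intersections consequently have equal dimensions in the two representations. By inclusion–exclusion, so do the blocks. Ordering blocks by decreasing $|a|$ makes $J_\psi$ block triangular. The determinant of diagonal block $a$ is a function of $Z_{A_m}$ for any $m\in a$, which proves additivity. ∎

*Proof of Theorem 3.* By Lemma 3,

$$W'=f_0(W),\qquad V'=f_1(W,V),\qquad O'=f_2(W,O),$$

where $f_0$, $f_1(w,\cdot)$ and $f_2(w,\cdot)$ are diffeomorphisms. In the true coordinates, $H'_t$ is a quadratic polynomial in the single-modality features $Z'_j$, plus an additive function. The second representation is therefore a smooth competitor.

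(i) Any pair consisting of a coordinate of $V$ and a coordinate of $O$ is split. Theorem 2 gives, for each $t$, a state $s(t)$ with

$$(\partial_vf_1)^\top C'_t\,\partial_of_2=C_{s(t)}\quad\text{everywhere},$$

and every $C_s$ occurs on the right. Setting $o=0$ yields

$$(\partial_vf_1(w,v))^\top C'_t=C_{s(t)}\,(\partial_of_2(w,0))^{-1}.$$

The right side does not depend on $v$, and its column space is that of $C_{s(t)}$. Hence $(\partial_vf_1)^\top\Theta'$ is independent of $v$, has full column rank, and has column space $\operatorname{col}(\Theta)$. It equals $\Theta L(w)^\top$ for a smooth invertible $L(w)$. Integrating in $v$ proves (i).

(ii) Let $n_s(r\mid w,o)$ and $n'_t(r\mid w,o)$ be the state-conditional densities of $R$ given $(W,O)$ in the two models. By (i), both are Gaussian in $r$. The $n_s$ are analytic and the $n'_t$ are smooth.

The true log-likelihood ratios are quadratic polynomials that depend on $R$. For almost every $(w,o)$, the $K$ Gaussians $n_s(\cdot\mid w,o)$ are therefore distinct. Both models give the same conditional law of $R$. Linear independence of Gaussians [2] and $K'\le K$ force $K'=K$, with components and weights matched by a permutation.

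Lemma 2, applied to the $n'_t$, shows that one permutation works for almost every $(w,o)$. After relabeling, the two models thus have the same density $p(s,w,r,o)$ for $(S,W,R,O)$.

It remains to recover $V$. Within a Gaussian state, $V$ and $O$ interact only through $v^\top C_so=r^\top\Theta^\top C_so$. They are therefore independent given $(W,R,S)$. The same holds in the competitor, by (i) and the form of $f_1$ and $f_2$.

Let $\kappa_s$ and $\kappa'_s$ be the two conditional laws of $V$ given $(W,R)$ and the state. For every Borel set $\mathcal V$, equality of the observed laws gives

$$\sum_sp(s,w,r,o)\,\big\{\kappa_s(\mathcal V\mid w,r)-\kappa'_s(\mathcal V\mid w,r)\big\}=0\quad\text{almost everywhere}.$$

The log-likelihood ratios also depend on $O$. For almost every $(w,r)$, the functions $o\mapsto p(s,w,r,o)$ are thus positive multiples of distinct Gaussians, and so are linearly independent. Hence $\kappa_s=\kappa'_s$, and the joint laws of $(S,Z)$ coincide. ∎

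### A.6 Proofs of the corollaries

*Corollary 1.* Theorem 2 gives a permutation $\sigma_e$ in each cohort, characterized by $\mathcal DH'_{et}=\mathcal DH_{e\sigma_e(t)}$. Under (3), the interactions of both models do not depend on the cohort. They are distinct, so $\sigma_e$ does not depend on $e$. This identifies every $P_{es}$ and every prevalence, and hence (5).

The ratio $dP_{es}/dP_{1s}=U_{es}$ is a function of $U$, so it is also the density of $U_\#P_{es}$ with respect to $U_\#P_{1s}$. Passing from cohort 1 to cohort $e$ adds $\log U_{es}-\log U_{e1}$ to both logarithms in (5). Their difference is unchanged, as in the Gaussian argument of [1]. ∎

*Corollary 2.* Theorem 3 identifies the unordered laws $\{P_{es}\}_s$ in each cohort. We show that either alignment rule can be read from these laws.

Two Gaussians have equal covariances exactly when their log-likelihood ratio is normal or constant under one of them. If the covariances differ, that ratio has a nonzero quadratic part, so its moment generating function is infinite somewhere. The law of a likelihood ratio does not depend on coordinates. Distinct covariances therefore give the same alignment in both models.

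With a common covariance, take coefficients with $\sum\gamma_{es}=0$. The means satisfy $\sum\gamma_{es}\mu_{es}=0$ exactly when $\sum\gamma_{es}\log(dP_{es}/dP_{11})$ is constant. All affine relations among the means are thus independent of coordinates.

We can now apply the geometric argument of [1]. The middle state of a cohort is the midpoint of the other two. The remaining means lie on two distinct parallel lines, each containing at least three distinct means. No other line contains three of them, so the affine relations determine the two lines up to exchange.

In both cases the aligned laws $P_{es}$ agree up to one permutation, and (5) gives the same evidence. ∎

### A.7 Proof of Theorem 4

Suppose the first statement fails. There are then encoders $\varphi^{(n)}$ satisfying the moment bound, with $\|p^{(n)}-p\|_1\to0$ and $\mathbb E_p\operatorname{err}(q,q^{(n)})>\epsilon$. Consider the random arrays

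$$\big(\varphi(z^\omega),\ H(z^\omega),\ \varphi^{(n)}(z^\omega)\big)_{\omega\in\mathbb N^d}.$$

Each coordinate is tight, so a subsequence converges weakly in a countable product of Euclidean spaces.

The defining properties of a feature array pass to the limit. The joint law of the true entries does not vary with $n$. In the limit we therefore still have $H_s=h_s(\varphi)$, and the contrast hypothesis of Appendix A.3 still holds.

Since $p^{(n)}-p\to0$ in $\lambda$-probability and the heads $h'_t$ are continuous, the limit satisfies $\sum_se^{H_s}=\sum_te^{h'_t}$ almost surely. The array form of Theorem 1 gives $\operatorname{err}=0$ almost surely in the limit.

The error is a bounded continuous function of $H$ and the competing features. Along the subsequence, $\operatorname{err}(q,q^{(n)})$ thus tends to zero in $\lambda$-probability. Since $p$ is integrable, its expectation under $p$ tends to zero, a contradiction.

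For the second statement, take a violating sequence. By the Arzelà–Ascoli theorem, a subsequence of the log-densities converges locally uniformly, with all derivatives, to a smooth limit with posterior $q^\infty$. The first statement gives $\operatorname{err}(q,q^\infty)=0$ almost everywhere. As $K'=K$, the vector $q^\infty(z)$ is a permutation of $q(z)$ at almost every point.

The $q_s$ are distinct analytic functions, so Lemma 2 makes this permutation constant. Dominated convergence then contradicts the choice of the sequence. ∎
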